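\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\seq}{\mathcal{X}_{\mathrm{seq}}}
\newcommand{\ksig}[1]{k_{\mathrm{Sig}_{#1}}}
\newcommand{\rsig}[1]{\tilde k_{\mathrm{Sig}_{#1}}}
\newcommand{\onevar}{\mathrm{1\text{-}var}}

\title{A Short Proof of Uniform Concentration\\ for Random Fourier Signature Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
T\'oth, Oberhauser and Szab\'o showed that Random Fourier Signature Features approximate the signature kernel uniformly over sequences of any length and bounded $1$-variation. We give a short proof of their theorem, with their constants. The error is at most an explicit polynomial in one random variable, the largest error in a second derivative of the static kernel. The tail of that variable follows from Bernstein's inequality at a single point and a comparison of volumes. The proof needs no recursion over levels, no norms of random matrices and no covering numbers, and it improves the scale of the error at level $m$ by a factor of at least $(m!)^2/2^m$. The original inequality is obtained unchanged except when level and dimension both equal one and the asserted probability bound exceeds $1/2$. We show that it can be false there, and that replacing one constant $1$ by $\sqrt2$ repairs it.
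\end{abstract}

\section{Introduction}\label{sec:intro}

The signature kernel \cite{KO} turns a kernel on $\R^d$, called the static kernel, into a kernel on sequences in $\R^d$. Its exact evaluation compares every step of one sequence with every step of the other. T\'oth, Oberhauser and Szab\'o \cite{TOS} avoid this quadratic cost by using Random Fourier Features (RFF) \cite{RR} in place of the static kernel. The main theorem on the resulting Random Fourier Signature Features (RFSF) is a tail bound for the worst error over all pairs of sequences of bounded $1$-variation \cite[Thm.~3.2]{TOS}. A proof has three things to deal with:
\begin{itemize}
\item \emph{Unbounded length.} The supremum is over an infinite-dimensional family of inputs.
\item \emph{Products.} At level $m$, each term of the estimator has $m$ random factors.
\item \emph{Uniformity in space.} Each factor must be controlled on a continuum of points.
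\end{itemize}

\paragraph{The Existing Proof}
In \cite[App.~C]{TOS}, a recursion over levels bounds the error by a sum of $m$ terms. Each term is the error in the second derivatives of one RFF kernel, multiplied by the squared spectral norms of all earlier weight matrices. The derivative errors are controlled by a net of optimized radius \cite[App.~B]{TOS}. The matrix norms are controlled by the arithmetic--geometric mean inequality and a second use of Bernstein's inequality. Two auxiliary thresholds separate these factors, and the resulting three families of tail bounds are then merged.

\paragraph{Contribution}
Two observations remove most of this work. First, the random factors need no bounds of their own, since each is its deterministic counterpart plus an error that has to be controlled anyway. Expanding one product shows that the error over sequences of $1$-variation at most $V$ is bounded by
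\begin{equation}\label{eq:Phi}
\Phi(\eta):=\frac{V^{2m}}{(m!)^2}\Big((L^2+d\eta)^m-L^{2m}\Big).
\end{equation}
Here $L$ is a constant of the static kernel, and $\eta$ is the largest error in a second derivative. The two tail regimes of the theorem come from the lowest and the highest power in $\Phi$. Second, a Lipschitz function that is large at one point is large on a set of definite volume. Fubini's theorem and H\"older's inequality therefore turn a tail bound at one point into a tail bound for $\eta$, with no parameter to optimize. The only concentration result we quote is the scalar Bernstein inequality, and we use it once.

\paragraph{Related Work}
The closest work is \cite{TOS}, to which we owe the statement and the idea of reducing it to second derivatives of the RFF kernels. The theorem reappears in the thesis \cite{Toth} and is quoted in \cite{SLASR}; limit theorems for related random features at a fixed pair of paths are in \cite{PCT}. We know of no proof by a different route. Combining a pointwise tail with a moment of a random Lipschitz constant is the strategy of \cite[Claim~1]{RR}, extended to derivatives in \cite[Thm.~5]{SS}. Both use nets, and our Lemma~\ref{lem:volume} gives a bound of the same two-term shape as the latter. Sharper rates for static kernels and their derivatives come from empirical process theory \cite{SS,CGS}. Using the measure of the set where a random function exceeds half its maximum is a classical device of Salem and Zygmund \cite{SZ}; see also \cite[Ch.~6]{Kahane}. The factorials in \eqref{eq:Phi} come from the standard decay estimate for signatures \cite{LCL}, which is also used in \cite{TOS}.

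\paragraph{Outline}
Section~\ref{sec:prereq} fixes notation. Section~\ref{sec:main} states the theorem and compares it with the original. The complete proof is in Appendices~\ref{apx:prob}--\ref{apx:sig}, which treat the volume argument, the static kernel and the signature kernel in turn.

\section{Prerequisites}\label{sec:prereq}

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, and $\vee$, $\wedge$ for maximum and minimum. The set $\Delta_m(n)$ consists of the strictly increasing $m$-tuples in $[n]$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. A nonempty set $\cX\subset\R^d$ has diameter $|\cX|$, and $\seq$ is the set of finite sequences $x=(x_1,\dots,x_{\ell_x})$ in $\cX$. Their increments are $\delta x_i=x_{i+1}-x_i$, and $\|x\|_{\onevar}=\sum_i\|\delta x_i\|$.

\paragraph{Random Fourier Features}
Throughout, $k(x,y)=k(x-y)$ is a real, continuous, bounded, translation-invariant positive definite kernel on $\R^d$, normalized as in \cite{TOS} by $k(0)=1$. Bochner's theorem gives a probability measure $\Lambda$, the spectral measure, with
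\[
k(z)=\E_{w\sim\Lambda}\big[\cos(w^\top z)\big].
\]
An RFF kernel replaces this expectation by an average over $\tilde d$ independent samples.

\paragraph{Signature Kernels}
For $x,y\in\seq$, abbreviate
\[
\delta^2_{i,j}k=k(x_{i+1},y_{j+1})-k(x_{i+1},y_j)-k(x_i,y_{j+1})+k(x_i,y_j).
\]
The discretized signature kernel of level $m\ge1$ is
\begin{equation}\label{eq:sig}
\ksig{m}(x,y)=\sum_{\substack{\mathbf i\in\Delta_m(\ell_x-1)\\ \mathbf j\in\Delta_m(\ell_y-1)}}\ \prod_{p=1}^m\delta^2_{i_p,j_p}k .
\end{equation}
We will not need its description as an inner product of tensors.

\section{Concentration of Random Fourier Signature Features}\label{sec:main}

The estimator uses a fresh RFF kernel for each factor in \eqref{eq:sig}.

\begin{definition}[{\cite[Def.~3.1]{TOS}}]
Draw $w^{(p,q)}\sim\Lambda$ independently for $p\in[m]$ and $q\in[\tilde d]$, and set $\tilde k_p(z)=\tilde d^{-1}\sum_{q}\cos(z^\top w^{(p,q)})$. The level-$m$ RFSF kernel is
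\begin{equation}\label{eq:rfsf}
\rsig{m}(x,y)=\sum_{\substack{\mathbf i\in\Delta_m(\ell_x-1)\\ \mathbf j\in\Delta_m(\ell_y-1)}}\ \prod_{p=1}^m\delta^2_{i_p,j_p}\tilde k_p .
\end{equation}
\end{definition}

The hypothesis on $\Lambda$ is that of \cite{TOS}: there are $S,R>0$ such that
\begin{equation}\label{eq:moment}
\E_{w\sim\Lambda}\big[w_a^{2n}\big]\le\frac{n!\,S^2R^{n-2}}{2}\qquad\text{for all }a\in[d]\text{ and all integers }n\ge2 .
\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:moment} and let $\cX\subset\R^d$ be compact. For $a,b\in[d]$, the numbers
\begin{gather*}
\sigma_\Lambda^2=\E\|w\|^2,\qquad L=\big\|\E[ww^\top]\big\|^{1/2},\\
E_{a,b}=\E\big[|w_aw_b|\,\|w\|\big],\qquad D_{a,b}=\sup_{z\in\cX-\cX}\|\nabla\partial_a\partial_bk(z)\|
\end{gather*}
are finite. Given $m\ge1$ and $V,\epsilon>0$, put
\begin{align*}
C&=2^{\frac1{d+1}}\,16\,|\cX|^{\frac d{d+1}}\sum_{a,b=1}^d(D_{a,b}+E_{a,b})^{\frac d{d+1}},
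&\beta&=m\big(2V^2(L^2\vee1)(\sigma_\Lambda^2\vee d)\big)^m,\\
u&=\frac\epsilon\beta\wedge\Big(\frac\epsilon\beta\Big)^{1/m},
&g&=\exp\Big(-\frac{\tilde d\,(u\wedge u^2)}{2(d+1)(S^2+R)}\Big).
\end{align*}
Then\footnote{For fixed lengths the error is continuous in the entries of $x$ and $y$. The supremum can thus be taken over a countable set and is measurable.}
\begin{equation}\label{eq:main}
\Prob\Bigg[\sup_{\substack{x,y\in\seq\\ \|x\|_{\onevar},\|y\|_{\onevar}\le V}}\big|\rsig{m}(x,y)-\ksig{m}(x,y)\big|\ge\epsilon\Bigg]\le m\Big(Cu^{-\frac d{d+1}}+d\Big)g,
\end{equation}
unless $m=d=1$ and $g>1/2$. In that case the bound holds with right-hand side $(Cu^{-1/2}+\sqrt2)\,g$.
\end{theorem}

The proof is in Appendix~\ref{apx:sig}. For $\epsilon<\beta$ we have $u=\epsilon/\beta$ and $u\wedge u^2=(\epsilon/\beta)^2$. For $\epsilon\ge\beta$ we have $u=u\wedge u^2=(\epsilon/\beta)^{1/m}$. Hence \eqref{eq:main} is exactly the two-case inequality of \cite[Thm.~3.2]{TOS}, where $C$ and $\beta$ are called $C_{d,\cX}$ and $\beta_{d,m,V}$. That theorem is stated without an exception, but one is necessary.

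\begin{example}[The exceptional case]\label{ex:counter}
Let $m=d=\tilde d=1$ and $k(z)=(1+\cos z)/2$. Then $|w|$ is $0$ or $1$ with equal probability, and \eqref{eq:moment} holds with $S=R=1$. For small $h>0$ take $\cX=[0,h]$, $V=h$ and $\epsilon=1-\cos h$. At $x=y=(0,h)$,
\[
\ksig{1}(x,y)=\epsilon,\qquad \rsig{1}(x,y)=2-2\cos(wh)\in\{0,2\epsilon\},
\]
so the left-hand side of \eqref{eq:main} is $1$. On the other hand, $\beta=2h^2$ and $D_{1,1}\le E_{1,1}=1/2$. As $h\to0$ we get $u\to1/4$ and $C\to0$, so the right-hand side tends to $e^{-1/128}<1$.
\end{example}

The discrepancy comes from \cite[App.~B]{TOS}, where the covering number at radius $r$ is bounded by $(4|\cX|/r)^d$, a quantity that can be smaller than one at the optimized radius. It does not affect any instance of the theorem that asserts a failure probability of at most $1/2$.

\begin{remark}[What else the proof gives]\label{rem:more}
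The convexity of $\cX$ assumed in \cite{TOS} is not used. Independence between different values of $p$ is not used either, so the theorem also covers the biased estimator with $\tilde k_1=\dots=\tilde k_m$. Finally, $\beta$ enters only through the inequality $\Phi(2)\le\beta$. By \eqref{eq:beta} below, it may be replaced by
\[
\frac{3^m-1}{(m!)^2}\big(V^2(L^2\vee d)\big)^m\le\frac{2^m}{(m!)^2}\,\beta ,
\]
which decays factorially in the level.
\end{remark}

\section{Conclusion}

Uniform concentration of the RFSF kernel is the combination of a deterministic perturbation bound for \eqref{eq:sig} and one tail bound for the static kernel. Keeping the two apart removes the need to estimate tails of products, and it preserves the factorial decay of signatures. We have not considered the pointwise bounds of \cite{TOS} for the two projected variants of RFSF, which are separate results.

\appendix

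\section{Concentration of measure}\label{apx:prob}

We quote the following form of Bernstein's inequality. It is \cite[Thm.~2.10 and Cor.~2.11]{BLM}, applied to both signs.

\begin{theorem}[Bernstein inequality]\label{thm:bernstein}
If $X_1,\dots,X_N$ are i.i.d.\ and $\E|X_1|^n\le n!\,S^2R^{n-2}/2$ for all integers $n\ge2$, then for $u>0$
\[
\Prob\bigg[\Big|\frac1N\sum_{q=1}^NX_q-\E X_1\Big|\ge u\bigg]\le2\exp\Big(-\frac{Nu^2}{2(S^2+Ru)}\Big).
\]
\end{theorem}

The next lemma takes the place of a net.

\begin{lemma}[From one point to the maximum]\label{lem:volume}
Let $f$ be a random real function on a closed ball $B\subset\R^d$ of radius $r>0$, and suppose that $f$ is $K$-Lipschitz for an integrable random variable $K\ge0$. Let $u>0$ and $\alpha=\sup_{z\in B}\Prob[f(z)\ge u]$. Then
\[
\Prob\Big[\max_Bf\ge2u\Big]\le\alpha+\alpha^{\frac1{d+1}}\Big(\frac{2r\,\E K}{u}\Big)^{\frac d{d+1}}.
\]
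\end{lemma}

\begin{proof}
Let $Q$ be the fraction of the volume of $B$ on which $f\ge u$, so that $\E Q\le\alpha$ by Fubini's theorem. Put $T=2rK/u$. If $f(z_0)\ge2u$, shrink $B$ towards $z_0$ by the factor $1/(1\vee T)$. The shrunken ball lies in $B$ and within distance $2r/(1\vee T)$ of $z_0$, so $f\ge u$ on it. Thus $Q\ge(1\vee T)^{-d}$, which means that $Q=1$ or $QT^d\ge1$. Consequently
\[
\mathbf 1\Big\{\max_Bf\ge2u\Big\}\le Q+Q^{\frac1{d+1}}T^{\frac d{d+1}}.
\]
Take expectations and apply H\"older's inequality to the last term.
\end{proof}

\section{Random Fourier Features}\label{apx:rff}

By \eqref{eq:moment} with $n=2$, we have $\E\|w\|^4<\infty$. Hence $\sigma_\Lambda$, $L$ and $E_{a,b}$ are finite, and $k$ may be differentiated three times under the expectation, which gives $D_{a,b}\le E_{a,b}$. The negative Hessians of $k$ and $\tilde k_p$ are
\[
H(z)=\E\big[ww^\top\cos(w^\top z)\big],\qquad H_p(z)=\hat\E_p\big[ww^\top\cos(w^\top z)\big],
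\]
where $\hat\E_p$ is the average over the sample $w^{(p,1)},\dots,w^{(p,\tilde d)}$. Define
\[
f(z)=\max_{p\in[m]}\ \max_{a,b\in[d]}\big|(H_p(z)-H(z))_{a,b}\big|,\qquad B=\{z:\|z\|\le|\cX|\},\qquad\eta=\max_Bf .
\]

\begin{lemma}[Error of the Hessians]\label{lem:hessian}
The function $f$ is $K$-Lipschitz for a random variable $K$ with $\E K=2m\sum_{a,b}E_{a,b}$. For every $z$ and every $u>0$,
\[
\Prob[f(z)\ge u]\le2md^2\exp\Big(-\frac{\tilde d\,(u\wedge u^2)}{2(S^2+R)}\Big).
\]
\end{lemma}

\begin{proof}
The map $z\mapsto w_aw_b\cos(w^\top z)$ is $|w_aw_b|\,\|w\|$-Lipschitz, so we can take
\[
K=\sum_{p,a,b}\Big(\hat\E_p\big[|w_aw_b|\,\|w\|\big]+E_{a,b}\Big).
\]
Since $|w_aw_b\cos(w^\top z)|^n\le(w_a^{2n}+w_b^{2n})/2$, Theorem~\ref{thm:bernstein} applies to each of the $md^2$ entries in the definition of $f(z)$. Add these bounds and use $S^2+Ru\le(S^2+R)(1\vee u)$.
\end{proof}

\section{Bounds on Signature Kernels}\label{apx:sig}

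The following bound holds for every realization of the weights. Recall $\Phi$ from \eqref{eq:Phi}.

\begin{lemma}[Perturbation bound]\label{lem:perturb}
If $x,y\in\seq$ have $1$-variation at most $V$, then $|\rsig{m}(x,y)-\ksig{m}(x,y)|\le\Phi(\eta)$.
\end{lemma}

\begin{proof}
For $s,t\in[0,1]$, the point $z_{s,t}=(x_i+s\,\delta x_i)-(y_j+t\,\delta y_j)$ is a convex combination of points of $\cX-\cX$, so it lies in $B$. By the fundamental theorem of calculus,
\[
\delta^2_{i,j}k=\int_0^1\!\!\int_0^1\delta x_i^\top H(z_{s,t})\,\delta y_j\,\mathrm ds\,\mathrm dt,
\]
and likewise for $\tilde k_p$ and $H_p$. The Cauchy--Schwarz inequality gives $|v^\top H(z)v'|\le\E\big[|w^\top v|\,|w^\top v'|\big]\le L^2\|v\|\|v'\|$. On $B$ the entries of $H_p-H$ are at most $\eta$ in absolute value, so $\|H_p-H\|\le d\eta$ there. Therefore
\begin{equation}\label{eq:factor}
|\delta^2_{i,j}k|\le L^2\|\delta x_i\|\|\delta y_j\|,\qquad|\delta^2_{i,j}\tilde k_p-\delta^2_{i,j}k|\le d\eta\,\|\delta x_i\|\|\delta y_j\|.
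\end{equation}
Write each factor in \eqref{eq:rfsf} as $\delta^2k+(\delta^2\tilde k_p-\delta^2k)$ and expand the product. One of the $2^m$ terms is the summand of \eqref{eq:sig}. Bounding the others by \eqref{eq:factor} yields
\[
\bigg|\prod_{p=1}^m\delta^2_{i_p,j_p}\tilde k_p-\prod_{p=1}^m\delta^2_{i_p,j_p}k\bigg|\le\Big((L^2+d\eta)^m-L^{2m}\Big)\prod_{p=1}^m\|\delta x_{i_p}\|\|\delta y_{j_p}\|.
\]
Now sum over $\mathbf i$ and $\mathbf j$. Each product $\prod_p\|\delta x_{i_p}\|$ occurs $m!$ times in the expansion of $(\sum_i\|\delta x_i\|)^m$, so their sum is at most $V^m/m!$. The same holds for $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Finiteness of the constants was shown in Appendix~\ref{apx:rff}. If $|\cX|=0$, both kernels vanish, so assume $|\cX|>0$.

\emph{Reduction to $\eta$.} The binomial theorem and $3^m-1\le2(m!)^2$ give
\begin{equation}\label{eq:beta}
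\Phi(2)\le\frac{3^m-1}{(m!)^2}\big(V^2(L^2\vee d)\big)^m\le\beta .
\end{equation}
The polynomial $\Phi$ has degree $m$, nonnegative coefficients and no constant term. It is thus strictly increasing on $[0,\infty)$, and
\[
\Phi(2u)\le(u\vee u^m)\,\Phi(2)\le(u\vee u^m)\,\beta=\epsilon .
\]
By Lemma~\ref{lem:perturb}, the event in \eqref{eq:main} implies $\eta\ge2u$.

\emph{The tail of $\eta$.} Let $\alpha=\sup_{z\in B}\Prob[f(z)\ge u]$. Lemma~\ref{lem:hessian} says that $\alpha\le2md^2g^{d+1}$, and so
\[
\Prob[\eta\ge2u]\stackrel{\text{(a)}}{\le}\alpha+(2md^2)^{\frac1{d+1}}\,g\,\bigg(\frac{4m|\cX|}{u}\sum_{a,b}E_{a,b}\bigg)^{\frac d{d+1}}\stackrel{\text{(b)}}{\le}\alpha+m\,Cu^{-\frac d{d+1}}g,
\]
where (a) is Lemma~\ref{lem:volume} with $K$ from Lemma~\ref{lem:hessian}, and (b) uses $d^{2/(d+1)}\le4$, $4^{d/(d+1)}\le4$ and the subadditivity of $t\mapsto t^{d/(d+1)}$.

It remains to compare $\alpha$ with $mdg$. If $g\le1/2$, then $\alpha\le mdg\cdot2d\,2^{-d}\le mdg$. If $g>1/2$ and $md\ge2$, then $\alpha\le1\le mdg$. In the remaining case $m=d=1$, and $\alpha\le\sqrt\alpha\le\sqrt2\,g$.
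\end{proof}

\end{document}
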